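# Stability of stochastic approximation from all initial points at once

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lyapunov tests show that stochastic approximation iterates, with or without step size adaptation, are almost surely bounded from each initial point. We ask whether one null set serves for all initial points. For nonincreasing Robbins–Monro steps $a(n)$ and Lipschitz updates in dimension at least four, this is guaranteed if and only if $\sum a(n)^{3/2}<\infty$. Otherwise there are smooth bounded examples, with a globally asymptotically stable o.d.e., in which almost surely a set of initial points of full Hausdorff dimension escapes to infinity. Step size adaptation can always remove these points, but not if it is chosen from bounds on the updates alone.

## 1 Introduction

The convergence analysis of the Robbins–Monro scheme [14] usually begins with a proof that the iterates are a.s. bounded. Standard tests include [15], [3], [18], and sharp conditions relating the step sizes to the moments of the noise are given in [13]. Kamal [9] obtained stability under a very weak hypothesis: the o.d.e. descends a Lyapunov function $W$ outside a bounded set, at no prescribed rate. His device is to divide the step size by a function $g$ of the iterate, chosen from $W$ and the sizes of the drift and the noise.

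In these results the initial point is fixed before the noise is drawn. They say nothing about an initial point computed from the samples that then drive the algorithm, or about the worst of all runs on one data stream. Pathwise arguments in the style of [10], [5] can handle all trajectories together, but they assume boundedness or enforce it by truncation. We ask whether the stabilized scheme is a.s. bounded from all initial points simultaneously. I have not found this question in the literature.

The answer is governed by $\sum a(n)^{3/2}$ (Theorems 11 and 12). For $a(n)=(n+1)^{-\alpha}$, each initial point is stable when $1/2<\alpha\le1$, while simultaneous stability is guaranteed exactly when $\alpha>2/3$. The exponent has a simple heuristic explanation. The noise accumulated in one unit of o.d.e. time has size $\sqrt{a(n)}$. A chaotic drift lets the initial point encode a bounded number of binary choices per unit time, and each choice can give this noise the outward sign. The total gain is then $\sum a(n)\sqrt{a(n)}$. We also show that a scaling $g$ which takes the rate of descent into account restores simultaneous stability for all nonincreasing Robbins–Monro steps (Theorem 13).

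The closest earlier work concerns stochastic flows. Li and Scheutzow [11], and Chemnitz, Engel and Scheutzow [4], construct equations with non-Lipschitz coefficients whose exceptional initial points explode. Linear escape of exceptional points is shown in [6], and full Hausdorff dimension of such points in [8]. A sufficiently strong inward drift yields an attractor [7]. We borrow two ideas from this literature: comparing initial points at exponentially small distances (see [16]), and repeatedly selecting the luckier descendant [6]. Those flows have noise of constant strength. Here the total noise variance is finite, and the issue is how fast the noise must decay.

## 2 Preliminaries

Constants written $c$ may change from line to line.

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. samples and let $F(x,\xi)\in\mathbb R^d$ be jointly measurable. Put $h(x)=\mathbb EF(x,\xi)$ and $f(x)=\mathbb E\|F(x,\xi)-h(x)\|^2$. For a locally bounded measurable $g\ge1$, the scheme of [9] is
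$$y^x_{n+1}=y^x_n+a(n)\,G(y^x_n,\xi_{n+1}),\qquad y_0^x=x,\qquad G:=F/g. \tag{1}$$
The choice $g\equiv1$ gives the usual scheme, with o.d.e. $\dot x=h(x)$. Write $t(n)=\sum_{k<n}a(k)$. Our assumptions are these.

**(A1)** On every ball, $\|F(\cdot,\xi)\|$ and the Lipschitz constant of $F(\cdot,\xi)$ are bounded by a square integrable function of $\xi$.

**(A2)** The $a(n)$ are positive and nonincreasing, $\sum a(n)=\infty$, and $\sum a(n)^2<\infty$.

**(A3)** $W\ge0$ is $C^2$ with bounded second derivatives, and $W(x)\to\infty$ as $\|x\|\to\infty$. For some $M>0$ we have $\dot W:=h\cdot\nabla W<0$ on $\{W\ge M\}$.

**(A4)** There is a square integrable $L(\xi)\ge1$ such that, for all $x,x'$,
$$\|G(x,\xi)\|\le L(\xi)\sqrt{1+W(x)},\qquad \|G(x,\xi)-G(x',\xi)\|\le L(\xi)\|x-x'\|.$$

Put $L_n=L(\xi_n)$. We call (1) *simultaneously stable* if, almost surely,
$$\sup_{\|x\|\le R}\ \sup_n\|y_n^x\|<\infty\quad\text{for every }R.$$

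**Remark 1.** The first half of (A4) is a samplewise form of the requirement $\|h\|^2+f\le cg^2W$ in [9]. The second half cannot be dropped, whatever the rate of decay of the steps (Example 15). Both halves can be arranged by the choice of $g$, as we show next.

**Lemma 2.** *Assume (A1) and (A3). Let $M_1>M$ and let $g_*$ be locally bounded. There is a locally Lipschitz function $g$ of $W$ such that $g=1$ on $\{W\le M_1\}$, $g\ge g_*$ on $\{W\ge M_1+1\}$, (A4) holds, and $\|G\|\le L$. If the bounds in (A1) are deterministic, $L$ can be taken constant.*

*Proof.* Let $\Lambda_j\ge1$ be the bound in (A1) for the ball of radius $j$, and put $L_0=\sum_j2^{-j}\Lambda_j/(\mathbb E\Lambda_j^2)^{1/2}$. Choose a continuous nondecreasing $\beta\ge1$ so that $\|F\|$ and its local Lipschitz constant are at most $L_0\beta(W)$, and $\|\nabla W\|$ and $g_*$ are at most $\beta(W)$. Set $\gamma=1$ on $[0,M_1]$ and
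$$\gamma(s)=\int_s^\infty e^{-r}\beta(r)^{-2}\,dr\qquad(s\ge M_1+1),$$
and interpolate linearly in between. Both $\gamma$ and $|\gamma'|$ are at most $\beta^{-2}$ beyond $M_1+1$. Hence $\gamma(W)F$ and its Lipschitz constant are at most $cL_0$. Take $g=1/\gamma(W)$ and $L=1+cL_0$. ∎

## 3 A pathwise test

We first state the o.d.e. approximation in a form whose hypothesis on the noise does not involve the trajectory.

**Lemma 3.** *Let $W$ be as in (A3), let $G$ be any field satisfying (A1), and let $K$ be a compact set on which $\nabla W\cdot\mathbb EG<0$. For each $\epsilon>0$ there are $\delta,\eta>0$ and finitely many centred square integrable functions $\phi_i(\xi)$ with the following property. Suppose that*
$$0<b(n)\le\eta\quad(p\le n<q),\qquad\Big|\sum_{n=k}^{l-1}b(n)\phi_i(\xi_{n+1})\Big|\le\eta\quad(\text{all }i,\ p\le k<l\le q). \tag{2}$$
*If $z_n\in K$ and $z_{n+1}=z_n+b(n)G(z_n,\xi_{n+1})$ for $p\le n<q$, then*
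$$W(z_q)\le W(z_p)+\epsilon-\delta\sum_{n=p}^{q-1}b(n).$$

*Proof.* Put $J=\nabla W\cdot G$, and choose $\delta$ with $\mathbb EJ\le-2\delta$ on $K$. Let $\Lambda(\xi)\ge1$ be a square integrable bound for $\|G\|$ and for the Lipschitz constant of $J$ on $K$. Let $\mu=\mathbb E\Lambda$. For $T\in(0,1)$, take a $T$-net $x_1,\dots,x_r$ of $K$ and set
$$\eta=T^2,\qquad\phi_0=\Lambda-\mu,\qquad\phi_i=J(x_i,\cdot)-\mathbb EJ(x_i,\xi).$$

Cut $[p,q)$ into consecutive blocks whose masses $s=\sum b(n)$ lie in $[T,2T]$, except for a last block with $s<T$. On each block, $\sum b(n)\Lambda(\xi_{n+1})\le3\mu T$. The iterates of the block therefore stay within $4\mu T$ of a single $x_i$. By Taylor's formula, the increment of $W$ over the block is at most
$$\sum b(n)J(x_i,\xi_{n+1})+cT^2\le-2\delta s+c'T^2,$$
where $c'$ does not depend on $T$. Choose $T$ with $c'T\le\delta$ and $c'T^2\le\epsilon$, and add up the blocks. ∎

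Simultaneous stability makes the conclusions of [9] uniform in the initial point.

**Proposition 4.** *Assume (A1)–(A3), and that either (A4) holds or $g$ is locally Lipschitz. If (1) is simultaneously stable, then almost surely*
$$\limsup_n\ \sup_{\|x\|\le R}W(y_n^x)\le M\quad\text{for every }R. \tag{3}$$
*In particular, if $g=1$ on $\{W\le M_1\}$ with $M_1>M$, then after a single random time no trajectory from the ball has its step modified.*

*Proof.* The field $G$ satisfies (A1). Apply Lemma 3 with $b=a$ and $K=\{M\le W\le m\}$, for all integers $m>M$ and rational $\epsilon>0$. The series $\sum a(n)\phi_i(\xi_{n+1})$ converge a.s., so (2) holds for all $p\ge n_0$, where $n_0$ is random and depends on $m,\epsilon$. Also $a(n)\Lambda(\xi_{n+1})\to0$ a.s. for square integrable $\Lambda$. We may thus assume that, from time $n_0$ on, no step from $\{W<M\}$ ends above level $M+\epsilon$.

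Choose $m$ to bound $W$ along all trajectories from the ball. If $\delta(t(q)-t(n_0))>m+\epsilon$, Lemma 3 shows that each of them visits $\{W<M\}$ during $[n_0,q)$. Let $p-1$ be the time of the last such visit. Then $W(y_q^x)\le W(y_p^x)+\epsilon\le M+2\epsilon$. ∎

**Proposition 5.** *Assume (A1) and (A3), and let $M_1>M$. There is a locally Lipschitz function $g$ of $W$, equal to $1$ on $\{W\le M_1\}$, for which (1) is simultaneously stable for every sequence satisfying (A2).*

*Proof.* Let $g_1$ and $L$ be given by Lemma 2. Put $m_1=M_1+1$. Let $m_j'$ be the maximum of $W$ on the closed $j$-neighbourhood of $\{W\le m_j\}$, and put $m_{j+1}=m_j'+2$. Lemma 3, applied to $F$ on $K_j=\{m_j\le W\le m_j'+1\}$ with $\epsilon=1$, gives $\eta_j$ and functions $\phi_{j,i}$. Choose constants
$$\Gamma_j\ge\max\Big(j/\eta_j,\ \sup_{K_j}g_1\Big)\quad\text{with}\quad\sum_i\mathbb E\phi_{j,i}^2\le2^{-j}(\Gamma_j\eta_j)^2.$$
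Let $g\ge g_1$ be a locally Lipschitz function of $W$ equal to $1$ on $\{W\le M_1\}$ and to $\Gamma_j$ on $K_j$.

By Kolmogorov's inequality and Borel–Cantelli, a.s. for all large $j$ the steps $b(n)=a(n)/\Gamma_j$ satisfy (2), with $\eta_j$ and $\phi_{j,i}$, for all $p<q$. Moreover, every step of every trajectory has length at most $\sup_na(n)L_{n+1}$, which is at most $j$ for large $j$.

Fix such a $j$. Suppose that a trajectory starting in $\{W<m_j\}$ first exceeds level $m_j'+1$ at time $q$. Let $p-1<q$ be its last earlier time in $\{W<m_j\}$. Then $W(y_p^x)\le m_j'$, and $y_n^x\in K_j$ for $p\le n<q$. Lemma 3 gives $W(y_q^x)\le m_j'+1$, a contradiction. ∎

## 4 A sufficient condition for simultaneous stability

We return to an arbitrary $g$ satisfying (A4). Besides the condition $\sum a(n)^{3/2}<\infty$, we treat the following alternative, in which the descent dominates the noise.

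**(A5)** The function $L$ in (A4) is constant, and $\mathbb E(\nabla W\cdot F)^2\le c\,g\,W|\dot W|$ outside a bounded set.

Let $M_2\ge M$. When (A5) is assumed, take $M_2$ so large that its inequality holds on $\{W\ge M_2\}$. Put $V=\varphi(W)$, where $\varphi$ is smooth and nondecreasing, vanishes on $[0,M_2]$, and equals $\log(1+s)$ for large $s$.

Since $W\ge0$ has bounded Hessian, $\|\nabla W\|^2\le cW$. So $\rho=\sqrt{1+W}$ has a finite Lipschitz constant $c_0$, and $\|\nabla V\|\le c/\rho$, $\|\nabla^2V\|\le c/\rho^2$. For all $x,v$,
$$V(x+v)\le V(x)+\nabla V(x)\cdot v+c\|v\|^2/\rho(x)^2. \tag{4}$$
If $\|v\|\le\rho(x)/(2c_0)$, this is Taylor's formula. Otherwise it follows from $V=2\log\rho+O(1)$, which gives $V(x+v)-V(x)-\nabla V(x)\cdot v\le c(1+\|v\|/\rho(x))$.

**Lemma 6.** *Assume (A1)–(A3) and the first half of (A4). For $p<q$ put*
$$\Delta(x)=\max_{p\le n\le q}\big[V(y_n^x)-V(y_p^x)\big],\qquad Q=\sum_{n=p}^{q-1}a(n)^2L_{n+1}^2.$$
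*There is a constant $c$, independent of $p$ and $q$, such that for all $x$ and all $\lambda,r>0$,*
$$\mathbb P\big[\Delta(x)>c(1+\lambda)Q+r/\lambda\big]\le e^{-r}. \tag{5}$$
*Under (A5) we also have*
$$\mathbb P\big[\Delta(x)>cQ+c\,r\,a(p)\big]\le e^{-r}. \tag{6}$$

*Proof.* Let $Z_{n+1}=\nabla V(y_n^x)\cdot G(y_n^x,\xi_{n+1})$, and let $\mathbb E_n$ denote expectation given $\xi_1,\dots,\xi_n$. Then $|Z_{n+1}|\le cL_{n+1}$ and $\mathbb E_nZ_{n+1}\le0$. By (4),
$$V(y_{n+1}^x)\le V(y_n^x)+a(n)Z_{n+1}+ca(n)^2L_{n+1}^2.$$
As in [2], we use the inequality $e^{z-z^2/2}\le1+z+z^2/2$, with $z=\lambda a(n)Z_{n+1}$. Since $L\ge1$, it shows that
$$\exp\Big(\lambda\sum_{k=p}^{n-1}a(k)Z_{k+1}-c\lambda^2\sum_{k=p}^{n-1}a(k)^2L_{k+1}^2\Big)$$
is a supermartingale for a suitable $c$. The maximal inequality gives (5).

Under (A5) the $Z_{n+1}$ are bounded. Since $s\varphi'(s)$ is bounded, we also have $\mathbb E_nZ_{n+1}^2\le-c\,\mathbb E_nZ_{n+1}$. Hence there is $s_0>0$ with $\mathbb E_ne^{sZ_{n+1}}\le1$ for $0\le s\le s_0$. The maximal inequality for $\exp\big(\frac{s_0}{a(p)}\sum_{k=p}^{n-1}a(k)Z_{k+1}\big)$ gives (6). ∎

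**Remark 7.** Taking $p=0$ and $\lambda=1$, and letting $q,r\to\infty$, recovers stability from each fixed point. By Fubini's theorem, the initial points with unbounded trajectories a.s. form a Lebesgue null set.

If $d=1$, (A1)–(A4) already give simultaneous stability. Indeed, eventually $a(n)L_{n+1}<1$, and then every step is an increasing map. The image of a ball is thereafter trapped between two trajectories started at integer points and integer times, and a.s. all of these are bounded.

**Proposition 8.** *Assume (A1)–(A4). If $\sum a(n)^{3/2}<\infty$, or if (A5) holds, then (1) is simultaneously stable.*

*Proof.* Let $p_j=\min\{n:t(n)\ge2^j\}$. For large $j$, $t(p_{j+1})-t(p_j)$ lies in $[2^{j-1},2^{j+1}]$. By monotonicity, for $s>0$,
$$2^{j-2}a(p_j)^s\le\sum_{p_{j-1}\le n<p_j}a(n)^{1+s}. \tag{7}$$
Let $\Delta_j,Q_j$ be the quantities of Lemma 6 for $p=p_j$, $q=p_{j+1}$. Then $\mathbb EQ_j\le c2^ja(p_j)$.

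Put $\mu=\mathbb EL$ and $r_j=5d\mu2^j$. In the first case let $\Theta_j$ be the threshold in (5), with $r=r_j$ and $\lambda=a(p_j)^{-1/2}$. Then $\mathbb E\Theta_j\le c2^ja(p_j)^{1/2}$. In the second case let $\Theta_j$ be the threshold in (6), with $r=r_j$. Then $\mathbb E\Theta_j\le c2^ja(p_j)$. In both cases $\Theta_j$ does not depend on $x$, and (7) gives $\sum\Theta_j<\infty$ a.s.

Fix an integer $R$. Put $\varrho_j=e^{-4\mu2^j}$ and
$$E_j=\{x:\|x\|\le R+1,\ \Delta_j(x)>\Theta_j\}.$$
The expected volume of $E_j$ is at most $c_Re^{-r_j}$, so $\sum_j\varrho_j^{-d}\operatorname{vol}(E_j)<\infty$ a.s. For large $j$, therefore, $E_j$ contains no ball of radius $\varrho_j$. Every $x$ with $\|x\|\le R$ is then within $\varrho_j$ of some $x'$ with $\Delta_j(x')\le\Theta_j$.

The series $\sum a(n)(L_{n+1}-\mu)$ converges a.s. So for large $j$ and $n\le p_{j+1}$, (A4) gives
$$\|y_n^x-y_n^{x'}\|\le\varrho_j\exp\Big(\sum_{k<p_{j+1}}a(k)L_{k+1}\Big)\le\varrho_je^{3\mu2^j}=e^{-\mu2^j}.$$
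Since $V$ is Lipschitz, $\sup_{\|x\|\le R}\Delta_j(x)\le\Theta_j+ce^{-\mu2^j}$ for all large $j$. This bound is summable, and the finitely many earlier iterates are continuous in $x$. Hence $V(y_n^x)$ is bounded over all $n$ and $\|x\|\le R$. The sublevel sets of $V$ are bounded, which finishes the proof. ∎

## 5 A necessary condition for simultaneous stability

In the construction below the $\xi_n$ are fair signs, and the state is $(z,w)\in\mathbb C\times\mathbb R^2$. The coordinate $z$ rotates, and the noise acts on its modulus. The coordinate $w$ determines the sign with which the noise acts during each revolution. We first show that favourable signs drive $z$ to infinity, and then that every sequence of signs is produced by many initial values of $w$.

Fix a smooth $2\pi$-periodic $\psi$ with values in $[0,1]$, positive on $(0,\pi)$ and zero on $[\pi,2\pi]$. Let $b(n)>0$ be nonincreasing, with
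$$b(0)\le\eta\le1/100,\qquad\sum b(n)^2\le1,\qquad\sum b(n)^{3/2}=\infty. \tag{8}$$
Let $\Gamma\ge1$ and $0\le D\le1$ be measurable functions on $[0,\infty)$, with $\Gamma$ locally bounded. For signs $\hat\xi_n$, consider
$$z_{n+1}=z_n\Big(1+s_n\big[\mathrm i+\hat\xi_{n+1}\psi(\theta_n)-D(|z_n|)\big]\Big),\qquad s_n=\frac{b(n)}{\Gamma(|z_n|)}. \tag{9}$$
Here $z_n=e^{u_n+\mathrm i\theta_n}$, $\theta_0\in[0,\eta]$, and the increments of $\theta_n$ are principal arguments. Expanding the logarithm gives
$$|\theta_{n+1}-\theta_n-s_n|\le3s_n^2, \tag{10}$$
$$s_n\big[\hat\xi_{n+1}\psi(\theta_n)-D(|z_n|)\big]-4s_n^2\le u_{n+1}-u_n\le\sqrt5\,s_n. \tag{11}$$
In particular $s_n/2\le\theta_{n+1}-\theta_n\le2s_n$.

Let $\tau_k=\min\{n:\theta_n\ge2\pi k\}$, and call $[\tau_k,\tau_{k+1})$ *round $k$*. The $s_n$ of one round sum to at most $13$. Every round is finite: otherwise $\sum s_n<\infty$, so $z_n$ and $\Gamma(|z_n|)$ are bounded, contradicting $\sum b(n)=\infty$.

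The signs are chosen by looking ahead. Let $m_k$ be the least odd integer for which the *window* $[\tau_k,\tau_k+m_k)$ has $b$-mass at least $1$. Put
$$\sigma_k=\operatorname{sign}(\xi_{\tau_k+1}+\dots+\xi_{\tau_k+m_k}),\qquad\hat\xi_{n+1}=\sigma_k\xi_{n+1}\quad(n\text{ in round }k). \tag{12}$$
The window has mass at most $1+2\eta$. Thus $\theta_{\tau_k+m_k}<2\pi k+3$, and the window ends before its round does.

**Lemma 9.** *There is a nonincreasing function $D^*$ with values in $(0,1]$, depending only on $b$ and $\Gamma$, with the following property. If $D\le D^*$ and $u_0\ge2^J$ for a positive integer $J$, then the solution of (9), (12) satisfies*
$$\mathbb P\Big[u_n\to\infty\ \text{ and }\ \inf_nu_n\ge2^{J-1}\Big]\ge1-20\cdot2^{-J}.$$

*Proof. Step 1: the look-ahead creates a drift.* Let $\mathcal G_n$ be generated by $\hat\xi_1,\dots,\hat\xi_n$, and put $\nu_n=\mathbb E[\hat\xi_{n+1}\mid\mathcal G_n]$. The sequence $z_n$ is adapted to $\mathcal G_n$. Since each window ends within its round, induction on $k$ shows that $\tau_k$ is also a stopping time for $(\xi_n)$, and that $\hat\xi_1,\dots,\hat\xi_{\tau_k}$ are determined by $\xi_1,\dots,\xi_{\tau_k}$.

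Given $\mathcal G_{\tau_k}$, the sequence $(\sigma_k\xi_{\tau_k+l})_{l\ge1}$ therefore consists of independent fair signs conditioned on the first $m_k$ having positive sum. Changing a $-1$ to $+1$ preserves this event, so $\nu_n\ge0$ for all $n$. For $n$ in window $k$, exchangeability gives, with $m=m_k$,
$$\mathbb E[\nu_n\mid\mathcal G_{\tau_k}]=\frac1m\,\mathbb E|\xi_1+\dots+\xi_m|\ge(3m)^{-1/2}. \tag{13}$$
The last step is Hölder's inequality, since the sum has second moment $m$ and fourth moment at most $3m^2$.

Define
$$A_n=\sum_{l<n}s_l\psi(\theta_l)\nu_l,\qquad X_n=\sum_{l<n}s_l\psi(\theta_l)(\hat\xi_{l+1}-\nu_l),\qquad X^*=\sup_n|X_n|.$$
Then $A_n$ is nondecreasing and $X_n$ is a martingale with $\mathbb EX_n^2\le1$. Doob's inequality gives $\mathbb EX^*\le2$. By (11), for $p\le q$,
$$u_q-u_p\ge A_q-A_p-2X^*-4-\sum_{n=p}^{q-1}b(n)D(|z_n|). \tag{14}$$

*Step 2: the drift accumulates, uniformly in $D$.* For $p\ge0$ and $\ell\ge1$, let
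$$T=T(p,\ell)=\inf\{n\ge p:\ u_n\ge\ell\ \text{ or }\ A_n-A_p\ge\ell\}.$$
We claim that
$$\mathbb E\sum_{p\le n<T}b(n)^{3/2}\le C, \tag{15}$$
with $C$ depending only on $\ell$ and $\Gamma$.

Put $\bar\Gamma=\sup\{\Gamma(r):r\le e^{\ell+3}\}$. On the event $\{p\le\tau_k<T\}\in\mathcal G_{\tau_k}$, (11) gives $u_n\le\ell+3$ throughout window $k$. Consider the indices of this window that are preceded, within it, by $b$-mass at least $1/2$. They carry mass at least $1/4$, and they satisfy $\theta_n-2\pi k\in[1/(4\bar\Gamma),3]$. On that interval $\psi$ has a positive minimum. So (13) gives, on this event,
$$\mathbb E[A_{\tau_k+m_k}-A_{\tau_k}\mid\mathcal G_{\tau_k}]\ge c_1m_k^{-1/2},$$
where $c_1>0$ depends only on $\bar\Gamma$. The windows that start in $[p,T)$ are disjoint and together increase $A$ by at most $\ell+2$. Hence
$$\mathbb E\sum_{k:\,p\le\tau_k<T}m_k^{-1/2}\le(\ell+2)/c_1. \tag{16}$$

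The part of any round lying in $[p,T)$ has $b$-mass at most $13\bar\Gamma$. Monotonicity gives $m_kb(\tau_{k+1})\le2$. Round $k+1$ therefore contributes at most $13\bar\Gamma\sqrt{2/m_k}$ to the sum in (15). Apart from the first two, every round $k+1$ that meets $[p,T)$ has $p\le\tau_k<T$. The first two contribute at most $26\bar\Gamma$. Thus (16) implies (15).

*Step 3: the choice of $D^*$.* By (8), (15) and Markov's inequality, there are integers $0=q_0<q_1<\cdots$, independent of $D$ and $z_0$, such that
$$\mathbb P\big[T(q_j,2^{j+1})>q_{j+1}\big]\le2^{-j-1}.$$
Choose a nonincreasing $D^*$ with values in $(0,1]$ such that, for all $j$,
$$D^*(r)\sum_{n\le q_{j+1}}b(n)\le1\quad\text{whenever }\log r\ge2^{j-1}.$$

Put $T_J=0$, and $T_{j+1}=T(q_j,2^{j+1})$ for $j\ge J$. With probability at least $1-20\cdot2^{-J}$, we have $2X^*+5\le2^{J-1}$ and $T_{j+1}\le q_{j+1}$ for all $j\ge J$. Work on this event, and suppose that $u_{T_j}\ge2^j$, as is true for $j=J$. Induction on $n$ in (14) gives
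$$u_n\ge2^{j-1}+A_n-A_{T_j}\qquad(T_j\le n\le q_{j+1}). \tag{17}$$
Since $T_j\le q_j$, either alternative in the definition of $T_{j+1}$ now gives $u_{T_{j+1}}\ge2^{j+1}$. So (17) holds for all $j\ge J$, and the lemma follows. ∎

The signs (12) depend on future samples. A Smale horseshoe [17] lets us store them in the initial point.

**Lemma 10.** *Let $B\subset\mathbb R^2$ be an open disc and let $N\ge2$ be an integer. There are a square $S\subset B$, a number $\eta\in(0,1/100]$, and smooth functions $v(\theta,w)\in\mathbb R^2$ and $\chi(w),\beta(w)\in\mathbb R$, $2\pi$-periodic in $\theta$ and compactly supported in $w\in B$, with the following property.*

*Let $0<s_n\le\eta$ and $0\le D_n\le\eta$. Let $\theta_n\to\infty$ satisfy (10), with $\theta_0\in[0,\eta]$, and let $(\sigma_k)$ be arbitrary signs. Then each horizontal segment across $S$ contains a set of points $w_0$, of Hausdorff dimension at least $\log N/\log(17N)$, for which the solution of*
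$$w_{n+1}=w_n+s_n\big[v(\theta_n,w_n)-D_nw_n\big] \tag{18}$$
*satisfies, for every $k$ and every $n$ in round $k$,*
$$\beta(w_n)=1,\qquad\psi(\theta_n)\chi(w_n)=\sigma_k\psi(\theta_n). \tag{19}$$

*Proof.* Translate and scale so that $B=\{\|w\|<5\}$, and let $S=[-1,1]^2$. The damping term in (18) remains $O(\eta)$ in $C^1(B)$. For $1\le l\le2N$ put
$$o_l=\frac{l-N}{2N},\qquad R_l=\Big[o_l-\frac1{8N},\,o_l+\frac1{8N}\Big]\times[-1,1],$$
$$\Phi(w)=\Big(16N(w^1-o_l),\ o_l+\frac{w^2}{16N}\Big)\quad\text{for }w=(w^1,w^2)\in R_l.$$
The $R_l$ are at least $1/(4N)$ apart. Their images are disjoint horizontal strips with first coordinate ranging over $[-2,2]$.

Shrink each $R_l$ to a tiny rectangle about its centre, move the centres linearly from $(o_l,0)$ to $(0,o_l)$, and expand each rectangle onto $\Phi(R_l)$. The rectangles stay disjoint and inside $\{\|w\|<3\}$. Parametrize this motion smoothly by $\theta$ in a compact subinterval of $(\pi,2\pi)$, and extend its affine velocity fields by cutoffs. We obtain a smooth periodic field $v$, vanishing for $\theta\in[0,\pi]$, whose flow over one period equals $\Phi$ on each $R_l$. Take $\beta=1$ on $\{\|w\|\le4\}$. Take $\chi=1$ near $R_1,\dots,R_N$ and $\chi=-1$ near the other strips.

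By (10), a step of (18) differs from the flow of $v$ over $[\theta_n,\theta_{n+1}]$ by at most $c\eta s_n$ in $C^1(B)$. Here $c$ depends only on $v$ and the original disc. Apply Gronwall's inequality to the recursion and to its derivative. For $\eta$ small, it gives the following for all $k$ and all $w_{\tau_k}\in\bigcup R_l$:

- the iterates of round $k$ stay in $\{\|w\|\le4\}$;
- they stay within $c\eta$ of $w_{\tau_k}$ while $\theta_n\le2\pi k+\pi$;
- the map $\Phi_k:w_{\tau_k}\mapsto w_{\tau_{k+1}}$ is within $c\eta$ of $\Phi$ in $C^1(R_l)$, and so is $17N$-Lipschitz on $R_l$.

Thus (19) holds provided $w_{\tau_k}\in R_{l_k}$ for all $k$, where $l_k$ is any of the $N$ indices whose strip has $\chi=\sigma_k$.

Every such itinerary $(l_k)$ occurs on the given segment. Indeed, $\Phi_k$ maps any path in $R_{l_k}$ joining its vertical sides to a path in $\{|w^2|<1\}$ joining $\{w^1<-1\}$ to $\{w^1>1\}$. The image contains a path in $R_{l_{k+1}}$ joining its vertical sides. This yields nested nonempty compact intervals of initial points.

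Choose one initial point for each itinerary. If two itineraries first differ at $k$, their points are at least $(4N)^{-1}(17N)^{-k}$ apart. Reading itineraries as expansions in base $N$ therefore maps the chosen set onto $[0,1]$ with Hölder exponent $\log N/\log(17N)$. The dimension bound follows. ∎

It remains to assemble the pieces. On $\mathbb R^4=\mathbb C\times\mathbb R^2$, fix
$$W(z,w)=|z|^2+U(\|w\|), \tag{20}$$
where $U$ is smooth, $U=0$ on $[0,1]$, $U'>0$ on $(1,\infty)$, and $U(r)=r^2$ for $r\ge2$.

**Theorem 11.** *Assume (A2) and $\sum a(n)^{3/2}=\infty$. Let $W$ be given by (20), and let $g=g_0(W)$ for any locally bounded measurable $g_0\ge1$. There is a field $F$, driven by fair signs, such that:*

1. *$F(\cdot,\pm1)$ have $C^1$ norm at most $1$ and bounded derivatives of all orders;*
2. *$\dot W<0$ wherever $W>0$, and the origin is globally asymptotically stable for $\dot x=h(x)$;*
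3. *almost surely, $\{x:\|y_n^x\|\to\infty\}$ has Hausdorff dimension $4$.*

*Proof.* Take disjoint discs $B_N$, $N\ge2$, inside the unit disc of the $w$-plane. Lemma 10 gives $S_N,\eta_N,v_N,\chi_N,\beta_N$. Let $\zeta$ be smooth, zero on $[0,1/2]$, and equal to $1/r$ for $r\ge2$. The field
$$F_N(z,w,\xi)=\zeta(|z|)\Big(\big[\mathrm i\beta_N(w)+\xi\,\psi(\arg z)\chi_N(w)\big]z,\ \ v_N(\arg z,w)\Big)$$
is bounded, with bounded derivatives of all orders. Choose $\kappa_N>0$ so small that $\kappa_N\|F_N\|_{C^N}\le2^{-N}$, and that $b(n)=\kappa_Na(n)$ satisfies (8) with $\eta=\eta_N$. Let $D_N^*$ be given by Lemma 9 for these steps and for $\Gamma(r)=\max(1,r)\,g_0(r^2)$. Decreasing it if necessary, assume $D_N^*\le\eta_N$.

Choose a smooth $\varepsilon>0$ such that
$$r\,\varepsilon(r^2)\le\kappa_ND_N^*(r)\qquad(r\ge N\ge2),$$
and such that $\varepsilon(W(x))x$ has $C^1$ norm at most $1/2$ and bounded derivatives of all orders. A locally finite sum of bump functions with sufficiently small coefficients will do, since each bounded range of $r$ involves finitely many $N$. Define
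$$F(x,\xi)=-\varepsilon(W(x))\,x+\sum_{N\ge2}\kappa_NF_N(x,\xi).$$

Claim 1 is immediate. Since $\mathrm iz$ is orthogonal to $z$, and $U'=0$ on $[0,1]$,
$$\dot W=-\varepsilon(W)\big(2|z|^2+\|w\|\,U'(\|w\|)\big).$$
This is negative when $W>0$, so o.d.e. trajectories are bounded. Along them $\frac d{dt}|z|^2=-2\varepsilon(W)|z|^2$, and so $z\to0$. Where $|z|\le1/2$ the equation is $\dot x=-\varepsilon(W)x$. Claim 2 follows.

For claim 3, fix $N$ and take $J$ with $\exp(2^{J-1})\ge N$. Put $D(r)=\min\{D_N^*(r),\,r\varepsilon(r^2)/\kappa_N\}$. At a point with $|z|\ge N$ and $\beta_N(w)=1$, we have $W=|z|^2$, and the increment in (1) equals
$$\frac{b(n)}{\Gamma(|z|)}\Big(\big[\mathrm i+\xi_{n+1}\psi(\arg z)\chi_N(w)-D(|z|)\big]z,\ \ v_N(\arg z,w)-D(|z|)\,w\Big). \tag{21}$$

Run (9), (12) from each $z_0$ in the sector $2^J\le u_0\le2^J+1$, $0\le\theta_0\le\eta_N$. Call $z_0$ *good* if the event in Lemma 9 occurs. By Fubini's theorem, the good points have positive area with probability at least $1-20\cdot2^{-J}$.

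For a good $z_0$, apply Lemma 10 to the realized sequences $s_n$, $\theta_n$, $\sigma_k$ and $D_n=D(|z_n|)$. For each resulting $w_0$, (19) and (21) show that $(z_n,w_n)$ solves (1). This trajectory tends to infinity.

The escaping set $E$ therefore meets a family of parallel lines, of positive three-dimensional measure, in sets of dimension at least $\log N/\log(17N)$. For an orthogonal projection $P:\mathbb R^4\to\mathbb R^3$ and $0\le s\le1$, the slicing inequality [12, Theorem 7.7] states that
$$\int^*\mathcal H^{s}\big(E\cap P^{-1}\{y\}\big)\,dy\le c\,\mathcal H^{3+s}(E).$$
Hence $\dim E\ge3+\log N/\log(17N)$ with probability at least $1-20\cdot2^{-J}$. Let $J\to\infty$, and then $N\to\infty$. ∎

With $g\equiv1$, this algorithm converges a.s. to the origin from every fixed initial point. Indeed, it is bounded by Remark 7, so its limit set is internally chain transitive [1], and $\{0\}$ is the only such set.

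**Theorem 12.** *Let $a(n)$ satisfy (A2), and let $d\ge4$. Every scheme (1) in $\mathbb R^d$ satisfying (A1), (A3) and (A4) is simultaneously stable if and only if*
$$\sum_na(n)^{3/2}<\infty.$$
*The condition is sufficient in every dimension, and it implies (3).*

*Proof.* Sufficiency and (3) are Propositions 8 and 4. For necessity use Theorem 11 with $g\equiv1$. If $d>4$, append coordinates $x'$ with drift $-x'$ and no noise, and add $\|x'\|^2$ to $W$. ∎

By Remark 7 no extra condition is needed when $d=1$. We have not determined the exact condition for $d=2,3$.

Theorem 11 also limits what step size adaptation can do. If $\sum a(n)^{3/2}=\infty$, no function $g$ of $W$ chosen only from $W$, the step sizes, and bounds on $F$ and its first derivatives can guarantee simultaneous stability. A scaling that also uses the rate of descent can.

**Theorem 13.** *Assume (A1) and (A3). There is a scaling $g$, equal to $1$ on any prescribed ball, for which (1) is simultaneously stable and satisfies (3) for every sequence obeying (A2). If the bounds in (A1) are deterministic, one may take any $g$ that satisfies (A4) with constant $L$ and*
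$$g\ge\frac{\|h\|^2+f}{|h\cdot\nabla W|}\quad\text{outside a bounded set.} \tag{22}$$

*Proof.* The first assertion is Propositions 5 and 4. For the second, such $g$ exist by Lemma 2. Since $\mathbb E(\nabla W\cdot F)^2\le cW(\|h\|^2+f)$, (22) implies (A5). Apply Propositions 8 and 4. ∎

**Example 14.** For stochastic gradient descent, $h=-\nabla W$. Suppose that (A1)–(A4) hold with $g\equiv1$ and constant $L$. Then
$$\mathbb E(\nabla W\cdot F)^2\le L^2(1+W)\|\nabla W\|^2=L^2(1+W)|\dot W|,$$
so (A5) holds. The unmodified algorithm is simultaneously stable for all steps satisfying (A2), however flat $W$ is at infinity.

**Example 15.** Without the Lipschitz bound in (A4), the adaptation itself can create escaping points. Let $d=1$, $W=x^2$ and $F(x,\xi)=(3\xi-1)x$, with fair signs. Let the steps satisfy (A2), with $a(0)\le1/8$. The unmodified scheme is linear, and a.s. all its trajectories tend to $0$.

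Choose a smooth $\gamma=1/g$ with values in $[0.1,1]$, equal to $1$ on $[-2,2]$. Let it oscillate so fast that, for each $n$, it takes both extreme values on every interval of length $a(n)/10$ in $[3e^{t(n)/2},\infty)$. This $g$ meets the growth requirement of [9]. Put
$$P_n=\prod_{k<n}\big(1+a(k)(0.5+1.3\,\xi_{k+1})\big).$$
Almost surely $\log P_n-t(n)/2$ converges, so there is a random $x_*$ with $x_*P_n\ge3e^{t(n)/2}$ for all $n$.

Let $I_n\subset[x_*P_n,\infty)$ be a closed interval of length $a(n)/10$. If $\xi_{n+1}=1$, select a subinterval that $\gamma$ maps onto $[0.9,1]$, endpoints to endpoints. If $\xi_{n+1}=-1$, use $[0.1,0.2]$ instead. One step of (1) maps this subinterval into $[x_*P_{n+1},\infty)$. The images of its endpoints are at least $0.6\,a(n)-0.125\,a(n)$ apart, so the image contains an interval $I_{n+1}$ of length $a(n+1)/10$. By compactness, some $x\in I_0$ has $y_n^x\in I_n$ for all $n$. For this point $y_n^x\to\infty$.
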